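# Probably Approximately Admissible Search with Discarded Examples and Learned Part Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of selecting the heuristics and pruning thresholds of a coarse-to-fine detector from $m$ independent positive examples, with the model held fixed. Girshick showed that $m>\frac n\epsilon\ln\frac n\delta$ examples suffice when the order of the $n$ parts is fixed in advance and every example must survive. We remove both restrictions. The learner may use the sample to choose a permitted subset of $N$ tests, and may then choose any thresholds that reject at most $k$ examples.

For $N\epsilon<1$ we determine exactly the worst-case probability that some such choice has error above $\epsilon$. For all $N$, we show that with probability at least $1-\delta$ every such choice has error at most $(k+\sqrt{2kx}+x)/m$, where $x=(\sqrt w+\sqrt{\ln(2/\delta)})^2$. Here $w$ is the expected weight of the heaviest permitted subset under independent exponential weights. It equals $n$ for a fixed order and $(1+o(1))\,n\ln n$ for a learned order. If the permitted subsets share a test and $N\epsilon<1$, our underlying bound locates a sharp transition as $w\to\infty$, uniformly in $k$.

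## Contents

1. Introduction
2. The Worst-Case Distribution
3. Determining the Sample Size
4. Star Models and Part Order
5. Conclusions

# Chapter 1: Introduction

In this paper, we ask how far a detector can be tuned for speed on a set of positive examples before its record on those examples stops being informative. Think of a part-based detector for trains. It adds up part scores one at a time and abandons a location when the running total falls below a threshold. The cautious way to set the thresholds is to let every train in the sample through. Girshick [9, Theorems 3 and 4] proved that this rule, and its counterpart for best-first heuristics, is *probably approximately admissible*: with high confidence, it rarely fails on a new train.

A designer who wants speed will do more. A few unusual trains can hold all the thresholds down, so it pays to give them up. Some parts prune better than others, so it pays to reorder them. The system in [9] does both, using the sample that also sets the thresholds, and its theorems cover neither step. Later methods optimize order and thresholds jointly under a budget of mistakes [18].

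We seek a guarantee that holds however these choices are made. We obtain it in four steps:

1. We identify the worst distribution of scores, for every sample size, every number of discarded examples, and every family of permitted subsets of $N$ tests, provided $N\epsilon<1$ (Theorem 3). For larger $\epsilon$ we give upper and lower bounds (Theorem 4).
2. We turn this into an explicit sample size, valid for all $N$ and $\epsilon$ (Theorem 6). For a fixed order it removes a logarithmic factor from the Campi–Garatti bound for arbitrary discards.
3. We show that the resulting bound has the correct leading constant for large families that share a test, when $N\epsilon<1$ (Theorem 7).
4. We determine the cost of learning the part order (Chapter 4). With no discards, $(1+o(1))\,n\ln n/\epsilon$ examples cover all orders. For pruning thresholds this is sharp when $\epsilon<2^{1-n}$, and growth like $n\ln n$ is unavoidable at every fixed $\epsilon$.

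## 1.1 Tests and Cascades

Positive examples $z$ are drawn independently from an unknown distribution $D$. A *test* is a measurable real function of an example. We are given tests $f_1,\dots,f_N$ and a nonempty family $\mathcal F$ of nonempty subsets of $[N]=\{1,\dots,N\}$. Both are fixed before the sample is drawn.

A *cascade* $c=(F,t)$ consists of a set $F\in\mathcal F$ and a real threshold $t_v$ for each $v\in F$. It rejects the set

$$R_c=\{z : f_v(z)>t_v\text{ for some }v\in F\},$$

and its error is $err(c)=D(R_c)$.

To recover the setting of [9], let $S_j$ be the score of the first $j$ of $n$ parts. A constant heuristic $\hat h_j$ is inadmissible when $S_n-S_j>\hat h_j$, so heuristics correspond to the tests $f_j=S_n-S_j$. Pruning thresholds correspond to $f_j=-S_j$. A fixed order gives $\mathcal F=\{[n]\}$. A learned order gives one member of $\mathcal F$ per order.

Fix integers $0\le k<m$ and a number $0<\epsilon<1$. We call a sample *misleading* if some cascade rejects at most $k$ of its examples and yet has error greater than $\epsilon$. Our object of study is

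$$\Phi(m,k,\epsilon)=\sup P(\text{a sample of size }m\text{ is misleading}),\tag{1.1}$$

where $\mathcal F$ is fixed and the supremum is over all distributions and tests. If $\Phi\le\delta$, then every rule that rejects at most $k$ examples is probably approximately admissible.

## 1.2 From One Rule to All Rules

For a fixed order and $k=0$, the theorems of [9] say that $\Phi<\delta$ once $m>\frac n\epsilon\ln\frac n\delta$ (see also [8]). This case is already completely understood. Taking coordinatewise maxima is a convex scenario program, and the tight bound is $P(\mathrm{Bin}(m,\epsilon)<n)$ [5].

When the $k$ discarded examples may be chosen arbitrarily, the standard bound of Campi and Garatti [6] and Calafiore [3] is

$$\binom{k+n-1}{k}\,P\big(\mathrm{Bin}(m,\epsilon)<k+n\big).\tag{1.2}$$

The prefactor is at least $(k/n)^{n-1}$. For $k\gg n$, the binomial tail must therefore have an exponent of about $n\ln(k/n)$ before (1.2) says anything. We will see that an exponent of about $n$ is enough. Instead of counting the learner's choices, we find the distribution under which those choices are most dangerous.

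# Chapter 2: The Worst-Case Distribution

Intuitively, a sample is most informative when different tests reject the same examples, because one example then exposes many bad cascades at once. The worst case should be that no example is extreme for two tests. In this chapter we prove this.

## 2.1 The Segment Model

Take $N$ disjoint segments of length $1/N$ and drop $r$ independent uniform points on their union. An *allocation* is a vector $a\in[0,1/N]^N$ that vanishes outside some $F\in\mathcal F$. It *covers* the initial piece $[0,a_v)$ of each segment $v$. Define

$$\beta(r,k,\epsilon)=P\Big(\text{some allocation with }\textstyle\sum_v a_v>\epsilon\text{ covers at most }k\text{ points}\Big).\tag{2.1}$$

This quantity involves no unknown distribution.

We say that the tests have *separated tails* if an example determines independent variables $V$ and $U$, uniform on $[N]$ and $(0,1)$ respectively, such that

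$$f_v=-U\ \text{ if }V=v,\qquad f_v\le-1\ \text{ if }V\ne v.\tag{2.2}$$

## 2.2 Comparison with the Segment Model

For a cascade $c=(F,t)$, put $t_v=+\infty$ for $v\notin F$. We charge each rejected example to the first test that rejects it:

$$B_v(c)=\{z: f_v(z)>t_v\text{ and }f_u(z)\le t_u\text{ for all }u<v\},\qquad a_v(c)=D(B_v(c)).$$

Thus $\sum_v a_v(c)=err(c)$, and $a_v(c)=0$ outside $F$.

**Lemma 1** (Cascades overlap). *For every nonempty finite set $C$ of cascades,*

$$D\Big(\bigcap_{c\in C}R_c\Big)\ \ge\ \sum_{v=1}^N\ \min_{c\in C}a_v(c).$$

*Proof.* For each $v$, let $c_v\in C$ be a cascade with the largest threshold on test $v$. An example in $B_v(c_v)$ exceeds this threshold, so every cascade in $C$ rejects it.

The sets $B_v(c_v)$ are disjoint. Indeed, if $u<v$ and $z\in B_u(c_u)$, then $f_u(z)$ exceeds the threshold that $c_v$ places on test $u$, so $z\notin B_v(c_v)$. The intersection therefore has probability at least $\sum_v a_v(c_v)$. ∎

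The next lemma is a standard fact about the upper orthant order [15]. We include its short proof.

**Lemma 2.** *Let $\mathcal C$ be finite, and let $Z,Z'$ be random vectors in $\{0,1\}^{\mathcal C}$. Suppose that for every nonempty $C\subseteq\mathcal C$,*

$$P(Z_c=1\text{ for all }c\in C)\ge P(Z'_c=1\text{ for all }c\in C).$$

*Then a sum of $r$ independent copies of $Z$ is at least as likely to have all coordinates greater than $k$ as a sum of $r$ independent copies of $Z'$.*

*Proof.* Replace the copies of $Z'$ by copies of $Z$, one at a time. At each replacement, condition on the sum $s$ of the other $r-1$ vectors. If some $s_c<k$, the event is impossible both before and after. Otherwise it occurs exactly when the remaining vector equals $1$ on $\{c:s_c=k\}$. The replacement cannot make this less likely. ∎

We state the comparison with a thinning parameter $p$, which we will need in the next section.

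**Theorem 3** (Separated tails are the worst case). *Let $0<p\le1$ and $Np\epsilon<1$. Draw $r$ examples from $D$ and keep each independently with probability $p$. The kept examples are misleading with probability at most $\beta(r,k,p\epsilon)$.*

*Moreover, if $N\epsilon<1$, then*

$$\Phi(m,k,\epsilon)=\beta(m,k,\epsilon),$$

*and tests with separated tails attain this value.*

*Proof.* Suppose a cascade witnesses that a sample is misleading. Raising its thresholds slightly cannot add rejections, and by continuity from below its error stays above $\epsilon$. So we need only consider rational thresholds. There are countably many such cascades. It therefore suffices to fix a finite set $\mathcal C$ of cascades with error above $\epsilon$, and to bound the probability that one of them rejects at most $k$ kept examples.

For $c\in\mathcal C$ define the allocation $a'_v(c)=\min\{p\,a_v(c),1/N\}$. Its total exceeds $p\epsilon$. If no coordinate is truncated, the total is $p\cdot err(c)$. Otherwise it is at least $1/N>p\epsilon$.

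Let $Z_c$ indicate that an example is kept and lies in $R_c$. Let $Z'_c$ indicate that a uniform point on the segments is covered by $a'(c)$. By Lemma 1, for nonempty $C\subseteq\mathcal C$,

$$P(Z=1\text{ on }C)\ \ge\ p\sum_v\min_{c\in C}a_v(c)\ \ge\ \sum_v\min_{c\in C}a'_v(c)\ =\ P(Z'=1\text{ on }C).$$

Apply Lemma 2 and take complements. The probability that some $c\in\mathcal C$ rejects at most $k$ kept examples is at most the probability that some $a'(c)$ covers at most $k$ points. This is at most $\beta(r,k,p\epsilon)$.

Taking $p=1$ gives $\Phi\le\beta$ when $N\epsilon<1$. Conversely, under (2.2), identify an example with the point $U/N$ on segment $V$. If an allocation $a$ vanishes outside $F$, the cascade on $F$ with $t_v=-Na_v$ rejects exactly the points that $a$ covers. The sample is then misleading with probability at least $\beta(m,k,\epsilon)$. ∎

## 2.3 Removing the Restriction on $\epsilon$

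When $N\epsilon>1$ there is no room for $N$ disjoint tails of mass $\epsilon$. We make room by passing to Poisson processes.

Take $N$ independent unit-rate Poisson processes on $[0,\infty)$, and let $\Gamma_v(i)$ be the $i$-th arrival time of process $v$. Define

$$\Lambda_k=\max_{F\in\mathcal F}\ \max\Big\{\sum_{v\in F}\Gamma_v(k_v+1)\ :\ k_v\in\mathbb Z_{\ge0},\ \sum_{v\in F}k_v\le k\Big\}.\tag{2.3}$$

This is the greatest total length of permitted initial pieces that contain at most $k$ arrivals.

**Theorem 4** (Poisson bounds). *For all $N$ and $\epsilon$,*

$$P\Big(\Lambda_k>m\ln\tfrac1{1-\epsilon}\Big)\ \le\ \Phi(m,k,\epsilon)\ \le\ 2P(\Lambda_k>m\epsilon).\tag{2.4}$$

*If $N\epsilon<1$, then also*

$$\Phi(m,k,\epsilon)\ \ge\ 2P(\Lambda_k>m\epsilon)-1.\tag{2.5}$$

*Proof.* Let $\nu$ be Poisson with mean $m$. Since $m$ is an integer, it is a median of $\nu$ [7]. That is, $P(\nu\le m)\ge\frac12$ and $P(\nu\ge m)\ge\frac12$.

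For the upper bound, fix $D$ and let $\varphi(r)$ be the probability that a sample of size $r$ is misleading. Additional examples can only add rejections, so $\varphi$ is nonincreasing and $\varphi(m)\le2\,\mathbb E\varphi(\nu)$.

Now apply Theorem 3 with $p=1/N$, and average over a Poisson number $r$ of draws with mean $mN$. The kept examples form a sample whose size is distributed as $\nu$. After stretching by $mN$, the points on the segments form independent unit-rate Poisson processes on $[0,m)$. An allocation of total greater than $\epsilon/N$ acquires total length greater than $m\epsilon$. Hence $\mathbb E\varphi(\nu)\le P(\Lambda_k>m\epsilon)$.

For (2.5), drop $\nu$ points on the segments and stretch by $m$. The segments now have length $m/N>m\epsilon$. Truncating the terms of (2.3) at $m/N$ does not affect whether their sum exceeds $m\epsilon$, so $\mathbb E\beta(\nu,k,\epsilon)=P(\Lambda_k>m\epsilon)$. Since $\beta$ is nonincreasing in its first argument,

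$$1-P(\Lambda_k>m\epsilon)\ \ge\ \tfrac12\big(1-\beta(m,k,\epsilon)\big).$$

Theorem 3 now gives (2.5).

For the lower bound in (2.4), let $-f_1,\dots,-f_N$ be independent standard exponentials. Let $X_v(i)$ be the $i$-th smallest sampled value of $-f_v$. By Rényi's representation [12], we may write $X_v(i)=\sum_{l\le i}\xi_{v,l}/(m-l+1)$ with independent standard exponentials $\xi_{v,l}$. Taking $\Gamma_v(i)=\sum_{l\le i}\xi_{v,l}$ gives $X_v(i)\ge\Gamma_v(i)/m$.

Choose $F$ and $(k_v)$ attaining (2.3), and set $t_v=-X_v(k_v+1)$. Test $v$ rejects $k_v$ examples, so the cascade rejects at most $k$. Its error is

$$1-\exp\Big(-\sum_{v\in F}X_v(k_v+1)\Big)\ \ge\ 1-e^{-\Lambda_k/m}.$$

This exceeds $\epsilon$ whenever $\Lambda_k>m\ln\frac1{1-\epsilon}$. ∎

## 2.4 Related Work

Charging an example to the first test that rejects it goes back to the tolerance regions of Wald [17] and Tukey [16]. Their exact laws apply when the regions are cut off by a prescribed sequential procedure. Our learner may inspect the whole sample before deciding where to spend its rejections.

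The closest antecedent of Theorem 3 is due to Adler and Brown [1]. They study the Gaussian limit of the multivariate empirical process, and in two dimensions they use a Slepian comparison to identify a worst-case distribution. Slepian-type inequalities for infinitely divisible vectors appear in [14]. Lemma 1 controls intersections of arbitrarily many rejection sets, which allows us to compare finite samples in any dimension.

In scenario optimization, Romao, Papachristodoulou, and Margellos [13] remove the prefactor of (1.2) for one scheme that discards support constraints in batches. Calafiore's recent work [4] gives exact laws for rules determined by a boundary of the sample, and treats optimal, sequential, and fixed-score discarding. Bounds for a particular rule can be smaller than ours. They do not cover all cascades at once, and for arbitrary discards that work still refers to (1.2). In turn, our results apply only to threshold tests and not to general convex programs.

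# Chapter 3: Determining the Sample Size

Chapter 2 replaced the unknown distribution by the random variable $\Lambda_k$. In this chapter we separate the effect of the discards from the effect of the family $\mathcal F$.

## 3.1 The Width of a Family

Give the tests independent standard exponential weights $E_1,\dots,E_N$, and define

$$W=\max_{F\in\mathcal F}\sum_{v\in F}E_v,\qquad w=\mathbb EW.$$

We call $w$ the *width* of $\mathcal F$. Barvinok and Samorodnitsky [2] studied expected maxima of this kind as a means of approximate counting. Note that $\Lambda_0$ is distributed as $W$.

Each $E_v$ is half the sum of the squares of two standard Gaussians. So $\sqrt W$ is a Lipschitz function of a standard Gaussian vector, with constant $L=1/\sqrt2$. Such a function has variance at most $L^2$, and exceeds its mean by more than $s$ with probability at most $e^{-s^2/2L^2}$ [10]. Since $\mathbb E\sqrt W\le\sqrt w$, for $u\ge0$ we have

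$$P\big(W>(\sqrt w+\sqrt u)^2\big)\le e^{-u},\qquad \operatorname{Var}\sqrt W\le\tfrac12.\tag{3.1}$$

In particular, $W/w\to1$ in probability along any sequence of families with $w\to\infty$.

The discards will enter through the Poisson divergence

$$H(k,\lambda)=\lambda-k-k\ln(\lambda/k)\qquad(\lambda>k>0).$$

We set $H(0,\lambda)=\lambda$, and $H(k,\lambda)=0$ for $\lambda\le k$. The function is nondecreasing in $\lambda$.

## 3.2 Probably Approximately Admissible Cascades

We replace the budget of $k$ rejections by a price per rejection. For $0<\theta<1$ let

$$\rho(\theta)=\frac1\theta\ln\frac1{1-\theta}=1+\frac\theta2+\frac{\theta^2}3+\cdots.$$

The following identity for the Poisson process is classical (see Pyke [11]).

**Lemma 5.** *For each $\theta\in(0,1)$, the variables*

$$E_v(\theta)=\theta\max_{i\ge0}\big(\Gamma_v(i+1)-\rho(\theta)\,i\big),\qquad v\in[N],$$

*are independent standard exponentials.*

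*Proof.* Independence is clear. The maximum is attained almost surely because $\rho(\theta)>1$. Let $\Pi(s)$ count the arrivals of process $v$ up to time $s$, and put $Q(s)=e^{\theta s}(1-\theta)^{\Pi(s)}$. Since $Q$ increases between arrivals, $\ln\sup_sQ(s)=E_v(\theta)$.

The process $Q$ is a martingale starting at $1$. It has no upward jumps, and it tends to $0$ because $\Pi(s)/s\to1$. Stop it when it first reaches $y>1$. The stopped martingale is bounded, so $Q$ reaches $y$ with probability $1/y$. Hence $\ln\sup_sQ(s)$ is a standard exponential. ∎

The gain from tuning one threshold is thus a single exponential variable, whatever the price. This gives our replacement for Theorems 3 and 4 of [9].

**Theorem 6** (Sample size for all cascades). *For every family $\mathcal F$ and all $m,k,\epsilon$,*

$$\Phi(m,k,\epsilon)\ \le\ 2P\big(W>H(k,m\epsilon)\big).\tag{3.2}$$

*In particular, for $0<\delta<1$, we have $\Phi\le\delta$ whenever*

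$$m\ \ge\ \frac{k+\sqrt{2kx}+x}{\epsilon},\qquad x=\Big(\sqrt w+\sqrt{\ln\tfrac2\delta}\Big)^2.\tag{3.3}$$

*Proof.* Put $\lambda=m\epsilon$. If $\lambda\le k$, then (3.2) is trivial. If $k=0$, it is the upper bound in (2.4). Otherwise take $\theta=1-k/\lambda$. Summing over a maximizer of (2.3) gives

$$\theta\big(\Lambda_k-\rho(\theta)k\big)\ \le\ \max_{F\in\mathcal F}\sum_{v\in F}E_v(\theta).$$

By Lemma 5 the right side is distributed as $W$. Also $\theta(\lambda-\rho(\theta)k)=H(k,\lambda)$. Therefore $P(\Lambda_k>\lambda)\le P(W>H(k,\lambda))$, and (2.4) gives (3.2).

By (3.1), it remains to check that $H(k,k+\sqrt{2kx}+x)\ge x$. This is immediate for $k=0$. For $k>0$ put $s=\sqrt{2x/k}$. The inequality then reads $s\ge\ln(1+s+s^2/2)$, which is true. ∎

## 3.3 Optimality of the Bound

By (3.2), a misleading sample is unlikely when $w$ is large and $H(k,m\epsilon)\ge(1+\eta)w$. We now show that this is where the transition occurs. Call $\mathcal F$ *rooted* if some test belongs to all its members. For pruning thresholds in a star model, the root filter provides such a test.

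**Theorem 7** (The width is the correct constant). *For each $\eta\in(0,1)$ there is a $w_0$, depending only on $\eta$, such that the following hold for every rooted family of width $w\ge w_0$ and all $m,k,\epsilon$.*

1. *If $N\epsilon<1$ and $H(k,m\epsilon)\le(1-\eta)w$, then $\Phi\ge1-2\eta$.*
2. *For any $N$, if $H\big(k,m\ln\frac1{1-\epsilon}\big)\le(1-\eta)w$, then $\Phi\ge1-\eta$.*

*Proof.* By Theorem 4 and the monotonicity of $H$, it suffices to show that

$$P\big(H(k,\Lambda_k)>(1-\eta)w\big)\to1\tag{3.4}$$

along every sequence of rooted families and integers $k$ with $w\to\infty$. Passing to subsequences, we may assume that $k/w\to\kappa\in[0,\infty]$. We write $o_P(1)$ for a quantity that tends to zero in probability.

Suppose $\kappa=0$. We have $\Lambda_k\ge\Lambda_0$, and $H$ is homogeneous of degree one and continuous at $(0,1)$. So $H(k,\Lambda_k)/w\ge H(k/w,\Lambda_0/w)=1+o_P(1)$, which proves (3.4).

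Suppose $\kappa>0$. We choose a price at which the tests other than the root use slightly fewer than $k$ rejections, and then spend the remainder on the root. The function

$$g(\theta)=\theta^2\rho'(\theta)=\frac\theta{1-\theta}+\ln(1-\theta)$$

increases from $0$ to $\infty$. Choose $\theta$ so that $k\,g(\theta)=(1+\eta)w$. Since $\kappa>0$, this $\theta$ stays bounded away from $1$.

Delete the root from every member of $\mathcal F$. For $\tau\in(0,1)$, let $G(\tau)$ be the maximum of

$$\sum_{v\in F}\big(\Gamma_v(k_v+1)-\rho(\tau)k_v\big)$$

over the resulting sets $F$ and all nonnegative integers $k_v$. By Lemma 5, $\tau G(\tau)$ is distributed as $W$ minus the weight of the root. Hence $\tau G(\tau)=(1+o_P(1))w$ for any deterministic sequence of values $\tau$.

Take a maximizer for $G(\theta)$, and write $K=\sum_{v\in F}k_v$ and $A=\sum_{v\in F}\Gamma_v(k_v+1)$. Fix $s\ne1$ close to $1$. The same choice is available at the price $\rho(s\theta)$, so

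$$\big(\rho(s\theta)-\rho(\theta)\big)K\ \ge\ G(\theta)-G(s\theta)=\frac w\theta\Big(\frac{s-1}s+o_P(1)\Big).$$

The factor multiplying $K$ equals $(s-1)\theta\rho'(\zeta)$ for some $\zeta$ between $\theta$ and $s\theta$. Dividing by it, we see that

$$\frac{w}{\theta^2\rho'(\zeta)}\Big(\frac1s+o_P(1)\Big)$$

is a lower bound on $K$ when $s>1$ and an upper bound when $s<1$. The function $\rho'$ is at least $\frac12$ and is uniformly continuous on compact subsets of $[0,1)$. Since $s$ may be arbitrarily close to $1$ on either side,

$$K=(1+o_P(1))\frac w{g(\theta)}=(1+o_P(1))\frac k{1+\eta}.$$

In particular, $K\le k$ with probability tending to one.

Put $y=k\theta/(1-\theta)$. Both terms of $A-K=G(\theta)+(\rho(\theta)-1)K$ are nonnegative, and $g(\theta)/\theta+\rho(\theta)-1=\theta/(1-\theta)$. Therefore

$$A-K=(1+o_P(1))\frac y{1+\eta}.\tag{3.5}$$

Our choice of $\theta$ gives $H(k,k+y)=k\,g(\theta)=(1+\eta)w$. From $H(k,k+y)=\int_0^y\frac{u}{k+u}\,du$ we obtain

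$$H(k,k+y)\le\frac{y^2}{2k},\qquad H(k,k+by)\ge b^2H(k,k+y)\quad(0\le b\le1).\tag{3.6}$$

The first inequality shows that $y\ge\sqrt{2kw}$, so $\sqrt k=o(y)$.

When $K\le k$, restoring the root gives $\Lambda_k\ge A+\Gamma_{\mathrm{root}}(k-K+1)$. The root's process is independent of $K$. Given $K$, the last term has mean $k-K+1$ and variance at most $k+1$. By Chebyshev's inequality and (3.5),

$$\Lambda_k-k\ \ge\ (1+o_P(1))\frac y{1+\eta}.$$

The second inequality in (3.6) now gives $H(k,\Lambda_k)\ge(1+o_P(1))\,w/(1+\eta)$. Since $1/(1+\eta)>1-\eta$, this proves (3.4). ∎

Consider rooted families with $N\epsilon<1$ and $w\to\infty$. When $k\ll w$, the transition is at $m\epsilon=(1+o(1))w$. When $k\gg w$, it is at $m\epsilon=k+(1+o(1))\sqrt{2kw}$. So neither the coefficient of $x$ nor the $\sqrt2$ in (3.3) can be reduced.

# Chapter 4: Star Models and Part Order

We now return to detection. An example has part scores $Y_1,\dots,Y_n$, which include deformation costs. Part $1$ is the root and is always evaluated first. As in [9], the joint distribution of the scores is arbitrary.

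## 4.1 A Fixed Part Order

Here $W$ is a sum of $n$ exponentials and $w=n$. With $h=H(k,m\epsilon)$, Theorem 6 becomes

$$\Phi\ \le\ 2e^{-h}\sum_{i=0}^{n-1}\frac{h^i}{i!}.\tag{4.1}$$

Unlike (1.2), this bound has no prefactor that grows with $k$.

The lower bounds also apply to actual star models. Any joint law of the partial scores is realized by taking $Y_j=S_j-S_{j-1}$, with $S_0=0$. So Theorems 3, 4, and 7 hold for pruning thresholds with $N=n$. For heuristics the last test is identically zero and needs no tuning, while the other $n-1$ can have any joint law. The same theorems then hold with $N=n-1$.

## 4.2 A Learned Part Order

For a set $B\subseteq[n]$ containing the root, let $S_B=\sum_{i\in B}Y_i$. We use one test for each such $B$, namely $-S_B$ for thresholds or $S_{[n]}-S_B$ for heuristics. Thus $N=2^{n-1}$. An order uses the tests along a chain $\{1\}=B_1\subset\dots\subset B_n=[n]$, and $\mathcal F$ consists of these $(n-1)!$ chains. This family is rooted.

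**Theorem 8** (Learned order). *The family of chains has width $w=(1+o(1))\,n\ln n$. For pruning thresholds and $\epsilon<2^{1-n}$, there is a distribution of part scores that attains $\Phi(m,k,\epsilon)$ for all $m$ and $k$.*

*Proof.* Build a chain by always moving to the heaviest successor. Each step sees fresh weights, and the maximum of $j$ standard exponentials has mean at least $\ln(j+1)$. Hence $w\ge\ln n!$. In the other direction, for $0<s<1$,

$$e^{sw}\le\mathbb Ee^{sW}\le(n-1)!\,(1-s)^{-n}.$$

Taking $s=1-1/\ln n$ gives $w\le(1+o(1))\,n\ln n$.

For the second claim, let $V$ be a uniformly random set containing the root, and let $U$ be independent and uniform on $(0,1)$. Set $Y_1=|V|-1+U$. For $i>1$ set $Y_i=-1$ if $i\in V$, and $Y_i=1$ otherwise. Then

$$S_B=|V\,\triangle\,B|+U.$$

The tests $-S_B$ therefore have separated tails, and Theorem 3 applies. ∎

For $k=0$ and fixed $\delta$, it follows that $(1+o(1))\,n\ln n/\epsilon$ examples make every order safe. By Theorem 7, this many are needed for pruning thresholds when $\epsilon<2^{1-n}$. Such error rates are tiny, so we also show that the logarithm persists at ordinary ones. The *min rule* of [9] sets each pruning threshold to the smallest sampled partial score.

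**Theorem 9** (The logarithm is needed at fixed $\epsilon$). *Fix $\epsilon,\eta\in(0,1)$ and let $n=2q+1$. There are distributions of part scores such that, if*

$$m\le(1-\eta)\frac{q\ln q}{\ln\frac1{1-\epsilon}},$$

*then with probability tending to one as $q\to\infty$, the min rule has error greater than $\epsilon$ for some part order.*

*Proof.* Let $J$ be uniform on $[q]$ and let $U_1,\dots,U_q$ be uniform on $(0,1)$, all independent. The root scores $J^2-J$. The other parts come in $q$ pairs $i,i'$, which score $U_i-J$ and $-U_i-J$. Consider orders of the form: root, $i_1,i_1',i_2,i_2',\dots$. The partial score just after part $i_j$ is

$$(J-j)^2-j^2+U_{i_j}.$$

Let $m_j$ count the sampled examples with $J=j$. Let $T_{j,i}$ be the smallest value of $U_i$ among them, or $1$ if there are none. The threshold after part $i_j$ is at least $T_{j,i_j}-j^2$. It therefore prunes every example with $J=j$ and $U_{i_j}<T_{j,i_j}$, and the error is at least $\frac1q\sum_jT_{j,i_j}$.

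For $j=1,\dots,q$ in turn, let $i_j$ maximize $T_{j,i}$ among the unused $i$. Given the sampled values of $J$, the variables $T_{j,i}$ are independent, with $P(T_{j,i}>u)=(1-u)^{m_j}$ for $0<u<1$.

Put $\mu=(1-\eta)\ln q/\ln\frac1{1-\epsilon}$. Choose constants $u\in(\epsilon,1)$ and $s>1$, close enough to $\epsilon$ and $1$ that $(1-u)^{s\mu}\ge q^{-1+\eta/2}$. Each $m_j$ is binomial with mean at most $\mu$, and $\mu\to\infty$. So $P(m_j>s\mu)\to0$ by Chebyshev's inequality.

If $m_j\le s\mu$ and $j\le q-q^{1-\eta/4}$, then at least $q^{1-\eta/4}$ indices are unused. Given the values of $J$ and the earlier choices, $T_{j,i_j}\le u$ then has probability at most $\exp(-q^{\eta/4})$. The expected fraction of $j$ with $T_{j,i_j}\le u$ thus tends to zero. By Markov's inequality the error is at least $u-o_P(1)$, and $u>\epsilon$. ∎

## 4.3 Discussion

The bounds are useful at realistic sizes. Take $n=6$ and $\delta=0.01$, as in the example in [9]. For a learned order, a union bound on the tail of $W$ shows that $\Phi$ is at most $5!$ times the right side of (4.1). Evaluating these expressions gives the following guarantees.

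| Bound | Part order | Rejections allowed | Examples | Error at most |
|---|---|---|---|---|
| [9] | fixed | none | about 3800 | 1% |
| Theorem 6 | any | none | 2100 | 1% |
| Theorem 6 | fixed | any 80 | 4000 | 3.5% |
| Theorem 6 | any | any 80 | 4000 | 3.9% |

The last row covers the practice of dropping 2% of the positives and ordering the parts on the same sample.

# Chapter 5: Conclusions

We have extended probably approximate admissibility from one selection rule to every rule that respects a budget of rejections and a fixed family of permitted tests. When $N\epsilon<1$, the exact worst case is a distribution with separated tails. In general the guarantee is governed by comparing the divergence $H(k,m\epsilon)$ with the width $w$. For rooted families with $N\epsilon<1$, this comparison is sharp as the width grows.

Several questions remain. For $N\epsilon\ge1$ we bound the worst case without identifying it. For a learned order at a small fixed $\epsilon$, our upper and lower bounds differ by a factor of about two. Our lower bounds show that some cascade fitting the sample is bad, so a carefully designed rule may do better. Finally, like the theorems of [9], our results require the part scores to be fixed before the sample is drawn. Covering filters that are trained on the same examples is the natural next step.

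# Bibliography

[1] R. J. Adler and L. D. Brown. Tail behaviour for suprema of empirical processes. *Annals of Probability*, 14:1–30, 1986.

[2] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. arXiv:math/0302177, 2003.

[3] G. C. Calafiore. Random convex programs. *SIAM Journal on Optimization*, 20, 2010.

[4] G. C. Calafiore. Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification, arXiv:2609.01355, 2026; and Foundations and limits of risk guarantees for scenario decisions, arXiv:2612.34351, 2026.

[5] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 2008.

[6] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148, 2011.

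[7] K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the AMS*, 121, 1994.

[8] P. Felzenszwalb, R. Girshick, and D. McAllester. Cascade object detection with deformable part models. In *CVPR*, 2010.

[9] R. Girshick. *Object Detection with Heuristic Coarse-to-Fine Search*. 2009.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] R. Pyke. The supremum and infimum of the Poisson process. *Annals of Mathematical Statistics*, 30, 1959.

[12] A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4, 1953.

[13] L. Romao, A. Papachristodoulou, and K. Margellos. On the exact feasibility of convex scenario programs with discarded constraints. arXiv:2003.13433, 2020.

[14] G. Samorodnitsky and M. S. Taqqu. Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. *Annals of Probability*, 21, 1993.

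[15] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[16] J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Annals of Mathematical Statistics*, 18, 1947.

[17] A. Wald. An extension of Wilks' method for setting tolerance limits. *Annals of Mathematical Statistics*, 14, 1943.

[18] S. Wang, M. Gupta, and S. You. Quit when you can: efficient evaluation of ensembles with ordering optimization. arXiv:1806.11202, 2018.
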